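# Causal Inference with a Weak Categorical Confounder: Minimax Rates without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several conditionally independent treatments can reveal a categorical unobserved confounder and thereby identify causal effects. Guarantees for this approach deteriorate as the latent classes become hard to distinguish. Yet classes that the treatments barely distinguish also cause little confounding. We determine how accurately the average treatment effect can be estimated with no lower bound on class separation or class weights, provided the confounding is shared comparably among the treatments. With $K$ classes and class-specific linear outcomes, the minimax rate is $n^{-1/(4K)}$. This is strictly slower than the rate $n^{-1/(4K-2)}$ for learning a mixing distribution. With interactions of order $r\ge2$, the rate is $n^{-1/(2(r+1)K-2)}$. A moment estimator attains these rates with the fewest treatments that identify the effect over the model class, and it becomes root-$n$ consistent when the classes are well separated. We also obtain the exact dependence on the separation, and confidence intervals valid at every sample size.

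## 1 Introduction

Suppose a patient's unrecorded disease subtype influences several prescriptions as well as recovery. The dependence among the prescriptions then carries information about the subtype. Wang and Blei (2019) proposed using such dependence to adjust for confounding. Saha, Bates and Shah (2026) made the proposal rigorous for a categorical confounder. They learn the treatment mixture by tensor decomposition and then regress the outcome on posterior-weighted features.

Their method needs the classes to be distinguishable. Their finite-sample bounds, derived for the companion multi-proxy procedure, diverge as the $K$-th singular value of a moment operator tends to zero. For proxies this is unavoidable, because a confounder can be invisible in the proxies and still drive the treatment. For multiple treatments, however, the variables that reveal the confounder are the variables it confounds. A confounder that is hard to learn should therefore do little harm.

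This suggests the following question.

> **Weak confounders.** In the multi-treatment setting, can the average treatment effect be estimated uniformly well, however close or rare the latent classes are? If so, at what rate?

It can. One might expect the rate at which mixing distributions are learned, but that guess is wrong. The minimax rates for $K$ classes are as follows.

| Outcome model | Treatment law unknown | Treatment law known |
|---|---|---|
| Linear, common slopes | $n^{-1/(4K-2)}$ | $n^{-1/(4K-2)}$ |
| Linear, class-specific slopes | $n^{-1/(4K)}$ | $n^{-1/(4K-2)}$ |
| Interactions of order $r\ge2$ | $n^{-1/(2(r+1)K-2)}$ | $n^{-1/(2(r+1)K-2)}$ |

The multi-treatment simulation of Saha et al. has two classes, three treatments and class-specific slopes. For that configuration the worst-case rate is $n^{-1/8}$.

**Contributions.**

1. We bound the difference between the causal effects of two models by the differences between their observable moments, with sharp exponents (Theorem 5.3). The treatment distributions are nonparametric and may differ from one treatment to another.
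2. We derive risk bounds and finite-sample confidence intervals for a moment estimator. The estimator adapts to the number of well-separated classes (Theorem 5.4).
3. We prove matching lower bounds, jointly in the sample size and the separation (Theorem 6.1).
4. We show that the loss from $4K-2$ to $4K$ requires both heterogeneous effects and an unknown treatment law (Proposition 6.2).

**Related work.**

*Causal inference with latent classes.* D'Amour (2019) showed that multiple treatments alone do not identify causal effects. Miao et al. (2023) obtained identification from auxiliary variables or null treatments. Adams and Hansen (2024) recover the latent class from a growing number of treatments. Lan et al. (2026) give root-$n$ inference for latent-class effects in randomized experiments, under a lower bound on a Gram eigenvalue. Sood and Shah (2026) survey the mixture approach. We know of no earlier separation-free minimax rate for the causal effect in this model.

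*Mixture learning without separation.* Heinrich and Kahn (2018) established the rate $n^{-1/(4K-2)}$ for one-parameter mixing distributions, together with its local versions. Wu and Yang (2020) attained it for Gaussian mixtures by moment comparison. We borrow their idea of interpolating at the atoms of both competing models. We also borrow from Heinrich and Kahn the comparison of distances along subsequences. Wei and Nguyen (2022) study exchangeable product mixtures, and Ho et al. (2022) study the parameters of overfitted mixtures of experts.

Gordon et al. (2023) use products of affine functions to learn mixtures of $2K-1$ non-identical variables, assuming lower bounds on separation and weights. Our test functions have the same form. A causal effect, however, is not a functional of the mixing distribution, and it requires control of the derivatives of these test functions as well as their values.

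*Inference under weak identification.* Our intervals invert a moment test, as in Stock and Wright (2000). Feller et al. (2016) use test inversion for weakly separated mixtures in principal stratification.

**Organization.** Section 2 recalls earlier results, and Section 3 sets out the model. Section 4 describes the estimator. Sections 5 and 6 give the upper and lower bounds, and Section 7 concludes. The Appendix contains the remaining proofs.

## 2 Background

### 2.1 Identification by mixture learning

Suppose three treatments are independent given $U\in\{1,\dots,K\}$, and $\mathbb E[Y\mid A=a,U=u]=\gamma_u^\top\xi(a)$ for a known $\xi$. Building on Allman et al. (2009), Saha et al. (2026) identify the causal effect under three *rank conditions*:

- All class weights are positive.
- For each treatment, the $K$ conditional laws are linearly independent.
- The functions $q_u\xi_j$ have a positive definite Gram matrix, where $q_u$ is the density of $A$ given $U=u$.

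We assume none of these.

### 2.2 Moments, interpolation and testing

If two $K$-atomic distributions on $[0,1]$ have their first $2K-1$ moments within $\delta$, their Wasserstein distance is $O(K\delta^{1/(2K-1)})$ (Wu and Yang, 2020). We use this only for comparison. Our proofs rely on two classical facts.

*Hermite interpolation.* A polynomial of degree at most $2k-1$ can be given arbitrary values and first derivatives at $k$ distinct points, and these data determine it.

*Le Cam's two-point bound.* Suppose two models with targets $\tau,\tau'$ have observed laws at $\chi^2$-divergence at most $1/(2n)$. Then any estimator based on $n$ observations has mean absolute error at least $|\tau-\tau'|/4$ under one of them.

## 3 Multi-treatment Framework without Separation

The unobserved confounder $U$ takes values in $\{1,\dots,K\}$, where $K\ge2$, with arbitrary weights $\pi_u\ge0$. Classes may coincide, so $K$ is only an upper bound on their number. We observe $n$ independent copies of $(A,Y)$, where $A=(A_1,\dots,A_p)$, $A_v\in[0,1]^d$ and $Y\in[0,1]$. The causal graph has arrows $U\to A_v\to Y$ and $U\to Y$. Thus
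$$g_u(a):=\mathbb E^{do(A=a)}[Y\mid U=u]$$
is a version of $\mathbb E[Y\mid A=a,U=u]$. Our target is the average treatment effect (ATE)
$$\tau(a)=\mathbb E^{do(A=a)}[Y]=\sum_u\pi_ug_u(a).$$

**Assumption 3.1 (Conditional independence).** The treatments are mutually independent given $U$.

**Assumption 3.2 (Outcome model).** For a fixed $r\ge1$, each $g_u$ is a sum of terms, each of which involves at most $r$ treatments and is affine in each of them.

The case $r=1$ is the linear model with class-specific coefficients. Nonlinear responses are covered by letting $A_v$ be a vector of basis functions of the $v$-th treatment.

**Assumption 3.3 (Overlap).** For a fixed $\lambda\in(0,1/5]$, we have $\Sigma_{v,u}:=\operatorname{Cov}(A_v\mid U=u)\succeq\lambda I$.

Fix the feature map $\rho(x)=(x,xx^\top,\chi(x))$. Here $\chi$ is an optional bounded measurable map into a separable Hilbert space, such as a kernel feature map. Define
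$$\theta_{v,u}=\mathbb E[\rho(A_v)\mid U=u],\qquad \Delta_v(u,u')=\|\theta_{v,u}-\theta_{v,u'}\|,\qquad \Delta=\max_v\Delta_v .$$

**Assumption 3.4 (Shared confounding).** For a fixed $\kappa\in(0,1]$, we have $\Delta_v(u,u')\ge\kappa\Delta(u,u')$ for all $v,u,u'$.

This quantifies the requirement of Wang and Blei (2019) that there be no single-cause confounder. It puts no lower bound on $\Delta$. It holds with $\kappa=1$ when the treatments are identically distributed within classes, which is the symmetric-view setting used in the finite-sample analysis of Saha et al. Some such condition is necessary: if $U$ affects only $A_1$ and $Y$, it is an ordinary hidden confounder of one treatment.

Let $\mathcal M$ be the set of models satisfying Assumptions 3.1–3.4. To describe intermediate regimes, fix $\eta\in(0,1/(10K)]$. For $2\le k\le K$ and $0\le s\le\eta$, let $\mathcal M_{k,s}\subseteq\mathcal M$ consist of the models in which

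- every set of classes with pairwise distances below $\eta$ has at most $k$ members, and
- $\Delta(u,u')\ge s$ whenever $u\ne u'$.

In particular, $\mathcal M_{K,0}=\mathcal M$. The rates are expressed through
$$N_k=(r+1)k-1,\qquad D_k=\max\{2k,N_k\},\qquad \omega_{k,s}(\delta)=\min\{\delta^{1/D_k},\ \delta s^{1-D_k}\}.$$
The second term of the minimum is omitted when $s=0$. Note that $D_k=2k$ if $r=1$, and $D_k=N_k$ if $r\ge2$.

### 3.1 A concrete example

The following heuristic explains the exponent and is not used in the proofs. Take two equally likely classes and three Bernoulli$(t_u)$ treatments, with $|t_1-t_2|=s$. Let $g_u(a)=b_u+\beta_u\sum_v(a_v-t_u)$. For a cubic $f(t)$, form $\hat f(A)$ by replacing $t^j$ with $A_1\cdots A_j$. Then
$$\mathbb E[Y\hat f(A)]=\sum_u\pi_u\big\{b_uf(t_u)+\beta_ut_u(1-t_u)f'(t_u)\big\}.$$
Choosing $f(t_u)=0$ and $f'(t_u)=1/\{t_u(1-t_u)\}$ recovers the average slope.

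This cubic has coefficients of order $s^{-2}$, so its sampling error is of order $n^{-1/2}s^{-2}$. But the $t_u$ are themselves known only to within $n^{-1/2}s^{-2}$, and $f''(t_u)$ has order $1/s$. The resulting error is $n^{-1/2}s^{-3}$. Ignoring the confounder costs order $s$ instead. The two errors meet at $s=n^{-1/8}$.

## 4 Moment-based Causal Estimation

Choose a model class $\mathcal F\subseteq\mathcal M$, with $\mathcal F=\mathcal M$ as the default.

**Step 1: Moment tensors.** Define
$$\Phi(A)=\bigotimes_{v=1}^p(1,\rho(A_v)),\qquad S=(1,Y,A)\otimes\Phi(A),\qquad T(P)=\mathbb E_PS.$$
Let $\hat T$ be the sample mean of $S$, and let $B=\sup\|S\|$.

**Step 2: Model fitting.** Choose $\hat P\in\mathcal F$ with
$$\|T(\hat P)-\hat T\|\le\inf_{Q\in\mathcal F}\|T(Q)-\hat T\|+n^{-1/2}.$$
The choice is measurable if we take the first suitable member of a countable family whose moment tensors are dense in $T(\mathcal F)$.

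**Step 3: Causal estimation.** Report $\hat\tau=\tau_{\hat P}$. For $\alpha\in(0,1)$, let $\mathrm{CI}(a)$ be the closed convex hull of
$$\big\{\tau_Q(a):Q\in\mathcal F,\ \|T(Q)-\hat T\|\le q_n\big\},\qquad q_n=\frac{B\big(1+\sqrt{2\log(1/\alpha)}\big)}{\sqrt n}.$$

**Remark 4.1.** With $\mathcal F=\mathcal M$, the procedure uses no spectral gap and does not select the number of classes. The fitted weights and class-specific effects may be inconsistent even though $\hat\tau$ is accurate.

## 5 Non-asymptotic Guarantees

Throughout this section we assume $p\ge N_K$. We compare two models $P,P'\in\mathcal M_{k,s}$ whose moments are close. We first bound their class weights, then construct test functions, and finally bound the difference between their ATEs.

**Notations.** Positive constants $c,C$ depend only on $K,r,p,d,\lambda,\kappa,\eta$ and $\rho$, and may change between lines. The norm $\|\cdot\|_\infty$ is a supremum over treatment values. Put
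$$\delta_0=\|\mathbb E_P\Phi-\mathbb E_{P'}\Phi\|,\quad \delta_1=\|\mathbb E_P[Y\Phi]-\mathbb E_{P'}[Y\Phi]\|,\quad \delta=\|T(P)-T(P')\|.$$

We call the classes of the two models *nodes*. They form a disjoint union $\mathcal N=\mathcal N_0\sqcup\mathcal N_1$, with $K$ nodes from $P$ and $K$ from $P'$. A node $z$ has weight $\pi_z$ and conditional expectation $\mathbb E_z$. The distances $\Delta_v$ and $\Delta$ make sense for all pairs of nodes, but Assumption 3.4 applies only within each model. By the definition of $\mathcal M_{k,s}$,
$$\text{each model has at most $k$ nodes at distance less than $\eta/2$ from any given node.}\tag{1}$$

A *factor* in treatment $v$ is a function $f=f_0+\langle b,\rho(A_v)\rangle$. Its *slope* is $\operatorname{sl}(f)=\|b\|$, its *size* is $|f_0|+\|b\|$, and its *value* at $z$ is $f[z]=\mathbb E_zf$. A *product* means a product of factors in distinct treatments. For a product $F=\prod_vf_v$, we have $\mathbb E_zF=\prod_vf_v[z]$ and
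$$|\mathbb E_P[Y^jF]-\mathbb E_{P'}[Y^jF]|\le\delta_j\prod_v\operatorname{size}(f_v),\qquad j=0,1.\tag{2}$$

### 5.1 A bound for the class weights

Let $h_z$ be the distance from $z$ to the nearest node of the other model. Put $\bar\Delta(z,w)=\max\{\Delta(z,w),h_z\}$.

**Lemma 5.1.** *For every node $z$,*
$$M_z:=\pi_z\prod_{w\in\mathcal N\setminus\{z\}}\bar\Delta(z,w)\le C\delta_0 .$$

The difficulty is that nodes of different models may differ in only one treatment. The proof handles this using the nonnegativity of the weights.

### 5.2 Localized test functions

Call $\epsilon\in(0,\eta]$ a *good scale* if no distance between nodes lies in $(\kappa\epsilon/4,\epsilon]$. At a good scale, $\Delta\le\kappa\epsilon/4$ is an equivalence relation. We call its classes *clusters*, and a cluster is *mixed* if it contains nodes of both models.

**Lemma 5.2.** *Let $\epsilon$ be a good scale, $\Gamma$ a mixed cluster, and $o\in\Gamma$. Let $G=\prod_{v\in I}\ell_v$ be a product with $1\le|I|\le r$, $\ell_v[o]=0$ and $\operatorname{sl}(\ell_v)\le C$. There is a function $F(A)$ such that*
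$$|\mathbb E_P[YF]-\mathbb E_{P'}[YF]|\le C\delta_1\epsilon^{1-N_k},\tag{3}$$
*and, for every node $z$,*
$$\pi_z\big|\mathbb E_z[Y(F-\mathbf 1\{z\in\Gamma\}G)]\big|\le C\delta_0\epsilon^{1-D_k}.\tag{4}$$

Thus an observable function imitates the latent indicator of $\Gamma$ under both models at once.

### 5.3 Error in estimating the ATE

**Theorem 5.3.** *Let $p\ge N_K$ and $P,P'\in\mathcal M_{k,s}$. For every $\epsilon\in(0,\eta]$,*
$$\|\tau_P-\tau_{P'}\|_\infty\le C\big(\epsilon\mathbf 1\{\epsilon>s\}+\delta_0\epsilon^{1-D_k}+\delta_1\epsilon^{1-N_k}\big).\tag{5}$$
*Consequently, $\|\tau_P-\tau_{P'}\|_\infty\le C\omega_{k,s}(\delta)$.*

*Proof.* **Step 1: Choice of scale.** The scales $(\kappa/4)^j\epsilon$, for $0\le j\le\binom{2K}2$, have disjoint forbidden intervals. At least one of them is therefore good. Inequality (5) at that scale implies (5) at $\epsilon$, with a larger constant. We may thus assume that $\epsilon$ is good.

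**Step 2: A representation of the ATE.** Fix $a$. With $m_{v,z}=\mathbb E_zA_v$, define
$$\ell_{v,z}=(a_v-m_{v,z})^\top\Sigma_{v,z}^{-1}(A_v-m_{v,z}),\qquad G_{I,z}=\prod_{v\in I}\ell_{v,z}.$$
We have $\mathbb E_z\ell_{v,z}=0$ and $\mathbb E_z[(A_v-m_{v,z})\ell_{v,z}]=a_v-m_{v,z}$. Expanding $g_z$ in centered treatments and using independence gives
$$g_z(a)=\sum_{|I|\le r}\mathbb E_z[YG_{I,z}].$$
In particular, $\|\tau_P\|_\infty\le C$. The term $I=\varnothing$ contributes $\mathbb EY$ to the ATE, and this differs between the models by at most $\delta_1$.

Fix $I\ne\varnothing$ and write $G_z=G_{I,z}$. By overlap, the factors $\ell_{v,z}$ have bounded slopes. The identity $\Sigma^{-1}-\Sigma'^{-1}=\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}$ also gives $\|G_z-G_w\|_\infty\le C\Delta(z,w)$.

**Step 3: Localization.** In each mixed cluster choose a node $o$, and apply Lemma 5.2 to $G_o$. Let $F$ be the sum of the resulting functions. By (3), it suffices to bound $\pi_z|\mathbb E_z[Y(F-G_z)]|$ for each node $z$. By (4), this is at most $C\delta_0\epsilon^{1-D_k}$ plus one of two remainders.

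- If the cluster of $z$ is not mixed, the remainder is $C\pi_z$. Here $h_z>\epsilon$, so (1) and Lemma 5.1 give $\pi_z\le C\delta_0\epsilon^{1-2k}$.
- If $z$ lies in a mixed cluster with chosen node $o$, the remainder is $C\pi_z\Delta(z,o)\le C\epsilon$. When $\epsilon\le s$, the cluster has exactly two nodes. In that case (1) and Lemma 5.1 give the alternative bound $\pi_z\Delta(z,o)\le C\delta_0\epsilon^{2-2k}$.

Since $D_k\ge2k$, summing over $z$ and $I$ proves (5).

**Step 4: Optimization.** If $\delta^{1/D_k}\le\eta$, take $\epsilon=\max\{s,\delta^{1/D_k}\}$, passing to a limit if this is zero. Otherwise $\omega_{k,s}(\delta)\ge\eta$, and boundedness of the ATE suffices. ∎

**Theorem 5.4.** *Let $p\ge N_K$.*

*(a) With $\mathcal F=\mathcal M_{k,s}$,*
$$\sup_{P\in\mathcal M_{k,s}}\mathbb E_P\|\hat\tau-\tau_P\|_\infty\le C\min\big\{n^{-1/(2D_k)},\ n^{-1/2}s^{1-D_k}\big\}.$$
*For every $n$ and every $P\in\mathcal M_{k,s}$, the intervals $\mathrm{CI}(a)$ cover $\tau_P(a)$ simultaneously in $a$ with probability at least $1-\alpha$. Their lengths never exceed $C\omega_{k,s}(q_n)$.*

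*(b) Let $\mathcal F=\mathcal M$. Suppose $P\in\mathcal M$ has $K_0\ge1$ classes with weights at least $\eta$ and pairwise distances at least $2\eta$. Then*
$$\mathbb E_P\|\hat\tau-\tau_P\|_\infty\le\begin{cases}Cn^{-1/(2D_{K-K_0+1})},&K_0<K,\\ Cn^{-1/2},&K_0=K.\end{cases}$$

For linear outcomes, part (b) gives the rate $n^{-1/(4(K-K_0+1))}$ when $K_0<K$. The estimator does not need to know $K_0$.

## 6 Minimax Lower Bounds

Let $\mathbf 1$ denote the treatment value with all coordinates equal to one.

**Theorem 6.1.** *There are constants $s_0,c>0$ such that, for $2\le k\le K$, $0\le s\le s_0$ and all $n$,*
$$\inf_{\hat\tau}\sup_{P\in\mathcal M_{k,s}}\mathbb E_P|\hat\tau-\tau_P(\mathbf 1)|\ge c\min\big\{n^{-1/(2D_k)},\ n^{-1/2}s^{1-D_k}\big\}.$$
*If $p<N_K$, two models in $\mathcal M$ have the same observed law and different values of $\tau(\mathbf 1)$. The lower bound over $\mathcal M$ remains valid for the subclass satisfying the rank conditions of Section 2.1.*

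Theorems 5.4 and 6.1 determine the minimax risk up to constants, with no logarithmic gap. The bound for $K_0<K$ in Theorem 5.4(b) is also sharp, because the models in our proof satisfy its hypothesis with $K_0=K-k+1$.

The hard models have identically distributed Bernoulli treatments. Their mixing moments are estimated without bias by $A_1\cdots A_j$, so their mixing distribution can be learned at rate $n^{-1/(4K-2)}$. The ATE is therefore strictly harder to estimate than the mixing distribution within the same model. The next result locates the source of the gap.

**Proposition 6.2.** *Let $p\ge N_K$.*

*(a) If the law of $A$ is revealed to the estimator, the minimax risk over $\mathcal M$ has order $n^{-1/(2N_K)}$.*

*(b) If $r=1$ and the slopes are common, so that $g_u(a)=b_u+\beta^\top a$, the minimax risk has order $n^{-1/(4K-2)}$. This holds whether or not the law of $A$ is revealed.*

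## 7 Conclusion and Future Directions

When confounding is shared among enough treatments, the ATE can be estimated uniformly without separating the latent classes. The worst case occurs at separation $n^{-1/(2D_K)}$, where adjusting for the confounder is as inaccurate as ignoring it.

Our constants are not explicit, so the results do not cover $K$ growing with $n$. The fitting step is nonconvex, and we have not addressed its efficient computation. It would be useful to attain the same rates by a spectral method, and to adapt to an unknown $\kappa$.

## Appendix A: Auxiliary Lemmas

**Lemma A.1.** *For a factor $f$, a node $z$ and $0<h\le C$, put $\|f\|_{z,h}=|f[z]|+h\operatorname{sl}(f)$. Every product satisfies*
$$\Big|\mathbb E_z\Big[Y\prod_vf_v\Big]\Big|\le Ch^{-r}\prod_v\|f_v\|_{z,h}.$$

*Proof.* Centering each factor gives
$$\mathbb E_z\Big[Y\prod_vf_v\Big]=\sum_J\mathbb E_z\Big[g_z(A)\prod_{v\in J}(f_v-f_v[z])\Big]\prod_{v\notin J}f_v[z].\tag{6}$$
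If $|J|>r$, every term of $g_z$ omits some treatment in $J$, so the expectation vanishes by independence. For $|J|\le r$, use $|f_v-f_v[z]|\le C\operatorname{sl}(f_v)\le Ch^{-1}\|f_v\|_{z,h}$. ∎

**Lemma A.2.** *Let $\Gamma$ be a mixed cluster at a good scale $\epsilon$. If $y\in\Gamma$ and $w\notin\Gamma$, then $\Delta_v(y,w)\ge\kappa\Delta(y,w)/2$ for every $v$.*

*Proof.* Choose $y'\in\Gamma$ in the same model as $w$. Assumption 3.4 gives
$$\Delta_v(y,w)\ge\kappa\Delta(y',w)-\kappa\epsilon/4\ge\kappa\Delta(y,w)-\kappa\epsilon/2.$$
The claim follows because $\Delta(y,w)>\epsilon$. ∎

## Appendix B: Omitted Proofs

### Proof of Lemma 5.1

Suppose the lemma fails. Then there is a sequence of pairs of models with $M:=\max_zM_z>0$ and $\delta_0=o(M)$. Pass to a subsequence on which the maximum is attained at a fixed node $z$, which by symmetry lies in $\mathcal N_0$. Since $M>0$, we have $h_z>0$. We may also assume that every ratio $\Delta_v(z,w)/\bar\Delta(z,w)\in[0,1]$ converges. Say that $v$ *detects* $w$ if this limit is positive.

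**Step 1: Classifying the nodes.** By Assumption 3.4, a node $w\in\mathcal N_0\setminus\{z\}$ is detected either by all treatments or by none. In the latter case $\Delta(z,w)=o(h_z)$, and we call $w$ *near*.

For $w\in\mathcal N_1$ we have $\bar\Delta(z,w)=\Delta(z,w)$, so some treatment detects $w$. Call $w$ *hidden* if some other treatment does not. On hidden nodes define $w\sim w'$ by $\Delta(w,w')=o(\Delta(z,w))$. The triangle inequality shows that this is an equivalence relation. If one treatment $v$ detects neither of two hidden nodes $w,w'$, then
$$\kappa\Delta(w,w')\le\Delta_v(z,w)+\Delta_v(z,w')=o\big(\Delta(z,w)+\Delta(w,w')\big),$$
and hence $w\sim w'$.

**Step 2: A test function.** Let $W$ contain all nodes other than $z$ that are neither near nor hidden, together with one representative of each equivalence class of hidden nodes. Each member of $W$ is detected by some treatment. Each treatment fails to detect at most one member of $W$. Since $|W|\le2K-1\le p$, Hall's marriage theorem gives distinct treatments $v(w)$, for $w\in W$, such that $v(w)$ detects $w$.

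Let $f_w=\langle e,\rho(A_{v(w)})-\theta_{v(w),w}\rangle$, where $e$ is the unit vector along $\theta_{v(w),z}-\theta_{v(w),w}$. This factor has slope one, value zero at $w$, and value $\Delta_{v(w)}(z,w)$ at $z$. Put
$$F=\prod_{w\in W}f_w\prod_{w\notin W\cup\{z\}}\bar\Delta(z,w).$$
By (2), $\mathbb E_PF-\mathbb E_{P'}F=O(\delta_0)=o(M)$.

**Step 3: Contributions of the nodes.** By the choice of $v(w)$, the ratio $\pi_z\mathbb E_zF/M$ has a positive limit. Nodes in $W$ contribute zero. For a near node $y$, we have $|f_w[y]-f_w[z]|=o(h_z)=o(f_w[z])$. Hence $\mathbb E_yF\ge0$ eventually, so near nodes contribute with the same sign as $z$.

It remains to consider a hidden node $y\notin W$, with representative $y^*$. Choose a treatment $v$ that does not detect $y$. For every $x\in\mathcal N_0$,
$$\kappa\Delta(z,y)\le\Delta_v(z,x)+\Delta(x,y)\le\Delta_v(z,y)+2\Delta(x,y).$$
Thus $\Delta(z,y)=O(h_y)$. Since $h_z\le\Delta(z,y)$, it follows that
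$$\bar\Delta(z,w)\le\Delta(z,y)+\Delta(y,w)=O(\bar\Delta(y,w))\quad\text{for every }w.$$
We also have $\bar\Delta(z,y)=\bar\Delta(y,z)$, and $|f_w[y]|\le\bar\Delta(y,w)$ for $w\in W$. So the $2K-1$ terms in the product $\mathbb E_yF$ are bounded, up to constants, by the corresponding terms of $\prod_{w\ne y}\bar\Delta(y,w)$. For one term the bound is stronger:
$$|f_{y^*}[y]|\le\Delta(y,y^*)=o(\Delta(z,y))=o(\bar\Delta(y,y^*)).$$
Therefore $\pi_y|\mathbb E_yF|\le o(1)M_y=o(M)$.

Adding the contributions gives $\liminf(\mathbb E_PF-\mathbb E_{P'}F)/M>0$, which contradicts Step 2. ∎

### Proof of Lemma 5.2

The construction is a variant of the Neville–Aitken interpolation recursion that uses a fresh treatment at each step.

**Step 1: Construction.** Choose a set $V\supseteq I$ of exactly $N_K$ treatments. Write $G=\epsilon^{|I|}\prod_{v\in V}\varphi_v$, where $\varphi_v=\ell_v/\epsilon$ for $v\in I$ and $\varphi_v=1$ otherwise. Call a factor $f$ *tame* if $|f[o]|\le C$ and $\operatorname{sl}(f)\le C/\epsilon$. All the $\varphi_v$ are tame. For a node $w$, put $e_w=\max\{\epsilon,\Delta(o,w)\}$.

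Place $r$ tokens on each node of $\mathcal N_0$ and one token on each node of $\mathcal N_1$. There are $N_K+1$ tokens in total. A token is *inside* or *outside* according to whether its node belongs to $\Gamma$.

Suppose unspent tokens remain at some $y\in\Gamma$ and some $w\notin\Gamma$. Take a treatment $v\in V$ that has not yet been processed. By Lemma A.2 and $\Delta(y,w)\ge3e_w/4$, there is a factor $\mu$ in treatment $v$ with $\mu[y]=1$, $\mu[w]=0$ and $\operatorname{sl}(\mu)\le C/e_w$. Split
$$\varphi_v=\varphi_v[y]\,\mu+\big(\varphi_v-\varphi_v[y]\,\mu\big).$$
The first summand has value zero at $w$, and we say that it *spends* a token at $w$. The second has value zero at $y$ and spends a token at $y$. Both summands are tame. In either case, a factor that spends a token at a node $x$ has slope at most $C/e_x$.

Continue separately in the two branches. Stop a branch when it has spent all inside tokens or all outside tokens. This takes at most $N_K$ steps, so the treatments suffice. We obtain the identity
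$$\prod_{v\in V}\varphi_v=F_{\rm in}+F_{\rm out}.$$
Each of $F_{\rm in}$ and $F_{\rm out}$ is a sum of at most $2^{N_K}$ products of $N_K$ tame factors. Every product in $F_{\rm in}$ spends all inside tokens, and every product in $F_{\rm out}$ spends all outside tokens. Define $F=\epsilon^{|I|}F_{\rm out}$.

**Step 2: Proof of (3).** Call $w$ *far* if $\Delta(o,w)\ge\eta/2$. By (1), far nodes carry at least $(r+1)(K-k)$ tokens, all of them outside. The factors that spend these tokens have bounded size. Each product in $F_{\rm out}$ has at most $N_k$ other factors, each of size at most $C/\epsilon$. Since $|I|\ge1$, inequality (2) gives (3).

**Step 3: Bounding one product at a node.** Fix $z$, and assume for now that $h:=h_z>0$. Put
$$R=\frac{e_z}{\epsilon}\in[1,C/\epsilon],\qquad \psi_w=\frac{\max\{\Delta(z,w),h\}}{e_w},\qquad \Psi=\prod_{w\in\mathcal N_0}\psi_w^{\,r}\prod_{w\in\mathcal N_1}\psi_w .$$
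The product $\Psi$ has one term for each token. Because $\Gamma$ is mixed, $h\le2e_z$. Hence every tame factor satisfies $\|f\|_{z,h}\le CR$. A factor that spends a token at $w$ satisfies $\|f\|_{z,h}\le C\psi_w$.

The function $F-\mathbf 1\{z\in\Gamma\}G$ equals $-\epsilon^{|I|}F_{\rm in}$ if $z\in\Gamma$, and $\epsilon^{|I|}F_{\rm out}$ otherwise. We claim that each product in the relevant sum satisfies
$$\prod_{v\in V}\|f_v\|_{z,h}\le C\Psi/R.\tag{7}$$

If $z\in\Gamma$, then $R=1$ and the product spends all inside tokens. Every outside token has $\psi_w\ge3/4$, so (7) follows.

If $z\notin\Gamma$, the product spends all outside tokens. Let $m$ be the number of inside tokens. There are exactly $m-1$ other factors, and each contributes at most $CR$. Each of the $m$ inside tokens has $\psi_w\ge3R/4$. This again gives (7).

**Step 4: Proof of (4).** By (1), $\prod_{w\in\mathcal N}e_w\ge c\epsilon^{2k}$. Lemma 5.1 therefore gives
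$$\pi_z\prod_{w\in\mathcal N}\psi_w\le ChM_z\epsilon^{-2k}\le Ch\delta_0\epsilon^{-2k}.\tag{8}$$
Next, $\psi_w\le1+3e_z/e_w$. This is at most $4R$ for every $w$, and at most $C$ for far $w$.

Some $w_0\in\mathcal N_0$ satisfies $\Delta(z,w_0)\le h$: take $z$ itself, or its nearest node in $\mathcal N_0$. If $w_0$ is not far, then $\psi_{w_0}\le h/\epsilon$, and at most $k-1$ other nodes of $\mathcal N_0$ are not far. If $w_0$ is far, then $\psi_{w_0}\le Ch$, and at most $k$ nodes of $\mathcal N_0$ are not far. Since $R\le C/\epsilon$, both cases give
$$\prod_{w\in\mathcal N_0}\psi_w\le C(h/\epsilon)R^{k-1}.\tag{9}$$

Combining Lemma A.1 with (7)–(9), the left side of (4) is at most
$$C\epsilon\cdot h^{-r}R^{-1}\cdot h\delta_0\epsilon^{-2k}\cdot\big(hR^{k-1}/\epsilon\big)^{r-1}=C\delta_0\,\epsilon^{2-2k-r}R^{(r-1)(k-1)-1}.$$
For $r=1$, this is at most $C\delta_0\epsilon^{1-2k}$. For $r\ge2$, the exponent of $R$ is nonnegative, and $R\le C/\epsilon$ gives the bound $C\delta_0\epsilon^{1-N_k}$.

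If $h_z=0$, repeat Steps 3 and 4 with an arbitrary $h\in(0,\epsilon]$. In (8), $M_z$ is then replaced by $\pi_z\prod_{w\ne z}\max\{\Delta(z,w),h\}=O(h)$. Letting $h\to0$ shows that the left side of (4) vanishes. ∎

### Proof of Theorem 5.4

We have $\mathbb E\|\hat T-T(P)\|\le B/\sqrt n$, and by construction
$$\delta:=\|T(\hat P)-T(P)\|\le2\|\hat T-T(P)\|+n^{-1/2}.$$
The function $\omega_{k,s}$ is increasing and concave, and it vanishes at zero. Theorem 5.3 and Jensen's inequality give the risk bound in (a).

Changing one observation changes $\|\hat T-T(P)\|$ by at most $2B/n$. McDiarmid's inequality then gives $\|\hat T-T(P)\|\le q_n$ with probability at least $1-\alpha$, which proves coverage. Any two models entering the interval have moment distance at most $2q_n$, so Theorem 5.3 bounds its length.

For (b), apply Lemma 5.1 to $P$ and $\hat P$. It gives $\pi_zh_z^{2K-1}\le C\delta$. If $\delta$ is below a small constant, each of the $K_0$ specified classes is within $\eta/2$ of a class of $\hat P$. Both models then have $K_0$ classes at pairwise distances at least $\eta$. Thus both belong to $\mathcal M_{K-K_0+1,0}$ if $K_0<K$, and to $\mathcal M_{2,\eta}$ if $K_0=K$.

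Theorem 5.3 now bounds the error by $C\delta^{1/D_{K-K_0+1}}$ or $C\delta$, respectively. For larger $\delta$, the same bounds follow from boundedness of the ATE. Taking expectations completes the proof. ∎

### Proof of Theorem 6.1

**Step 1: A Bernoulli submodel.** We may take $d=1$, since further coordinates can be independent fair coins that do not affect $Y$. In class $u$, let the treatments be independent Bernoulli$(t_u)$, and let $Y$ be Bernoulli$(g_u(A))$. Write $Q_t(a)=\prod_vt^{a_v}(1-t)^{1-a_v}$. For binary $a$,
$$L_{j,t}(a):=j!\sum_{|J|=j}\prod_{v\in J}\frac{a_v-t}{t(1-t)}=\frac{\partial_t^jQ_t(a)}{Q_t(a)}.$$
The functions $L_{j,t}$ with $j\le r$ satisfy Assumption 3.2, and $L_{1,t}(\mathbf 1)=p/t$.

For $u>k$, always take $\pi_u=1/K$, $g_u=1/2$ and $t_u=1/2-(u-k)/(5K)$. For $u\le k$, take $t_u=1/2+\epsilon x_u$. Here the $x_u$ stay in small disjoint neighborhoods of fixed distinct points of $(0,1)$, and $\epsilon\le\epsilon_0$ for a small constant $\epsilon_0\le1/5$. All treatment variances are at least $0.21$. These models belong to $\mathcal M_{k,s}$ whenever $s\le\min\{c_1\epsilon,\eta\}$, for a constant $c_1>0$.

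We will keep $g_u\in[1/4,3/4]$, so all cell probabilities of $(A,Y)$ are bounded below. Le Cam's bound therefore applies to any two such models whose cell probabilities differ by at most a sufficiently small multiple of $n^{-1/2}$. For each $D\in\{N_k,2k\}$ and every $\epsilon\le\epsilon_0$, we construct such a pair with
$$|\tau(\mathbf 1)-\tau'(\mathbf 1)|\ge c\min\{\epsilon,\ n^{-1/2}\epsilon^{1-D}\}.\tag{10}$$
The risk bound follows by taking $D=D_k$, $s_0=\min\{c_1\epsilon_0,\eta\}$ and $\epsilon=\max\{s/c_1,\epsilon_0n^{-1/(2D)}\}$.

Below, $\Omega(x)=\prod_{u\le k}(x-x_u)$ and $f_a(x)=Q_{1/2+\epsilon x}(a)$. The polynomial $f_a$ has degree $p$, and its coefficient of $x^j$ is $O(\epsilon^j)$.

**Step 2: Changing only the outcome model ($D=N_k$).** For a polynomial $f$, let $\mathcal Df$ be the sum of the residues of $f/\Omega^{r+1}$. It has the form
$$\mathcal Df=\sum_{u\le k}\sum_{j=0}^r\gamma_{u,j}f^{(j)}(x_u).$$
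Integration over a large circle shows that $\mathcal Df=0$ when $\deg f<N_k$. In particular, $\sum_u\gamma_{u,0}=0$.

We can choose the points so that $\sum_u\gamma_{u,1}\ne0$. Indeed, $\gamma_{u,1}$ is the Laurent coefficient of $(x-x_u)^{-2}$ in $\Omega^{-(r+1)}$. As $x_2\to x_1$, both $(x_2-x_1)^{2r}\gamma_{1,1}$ and $(x_2-x_1)^{2r}\gamma_{2,1}$ tend to
$$(-1)^{r+1}\binom{2r-1}{r-1}\prod_{u=3}^k(x_1-x_u)^{-(r+1)}\ne0,$$
while the other $\gamma_{u,1}$ stay bounded. Fix one such choice of points.

Give every class weight $1/K$. For $u\le k$, compare
$$g_u=\tfrac12\qquad\text{with}\qquad g'_u=\tfrac12+\frac{\zeta}{\pi_u}\sum_{j=0}^r\gamma_{u,j}\epsilon^jL_{j,t_u}.$$
The law of $A$ is unchanged. The probability of $\{A=a,Y=1\}$ changes by $\zeta\mathcal Df_a=O(\zeta\epsilon^{N_k})$, whereas
$$\tau'(\mathbf 1)-\tau(\mathbf 1)=\zeta\Big(2p\epsilon\sum_u\gamma_{u,1}+O(\epsilon^2)\Big).$$
Taking $\zeta=c\min\{1,n^{-1/2}\epsilon^{-N_k}\}$ proves (10). If $k=K$ and $p<N_K$, then $\mathcal Df_a=0$ for all $a$, which proves the nonidentification claim.

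**Step 3: Moving the classes ($D=2k$).** Start from $\pi_u=1/K$ and fixed distinct $x_u$. By Hermite interpolation, the map
$$(\pi_u,x_u)_{u\le k}\longmapsto\Big(\sum_{u\le k}\pi_ux_u^j\Big)_{j=0}^{2k-1}$$
has an invertible Jacobian. Hence there is a smooth path $(\pi_u(\sigma),x_u(\sigma))$ through the starting point that fixes the moments of orders $0,\dots,2k-2$ and increases the last moment by $\sigma$. Apply this property to the monic polynomial $\Omega(x)^2/(x-x_u)$ and differentiate at $\sigma=0$. We obtain $\pi_u\dot x_u\Omega'(x_u)^2=1$, so every $\dot x_u$ is nonzero.

Let $H_\sigma$ be the polynomial of degree at most $2k-1$ with
$$H_\sigma(x_u(\sigma))=0,\qquad H_\sigma'(x_u(\sigma))=1\qquad(u\le k).$$
Some $H_0''(x_u)$ is nonzero. Otherwise $H_0'-1$ would have $k$ double roots and degree at most $2k-2$. That would force $H_0'\equiv1$, which is impossible because $H_0$ has at least two roots. Relabel so that $H_0''(x_1)\ne0$.

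Hermite interpolation also gives unique smooth coefficients $b_u(\sigma),c_u(\sigma)$ such that the functional
$$\Lambda_\sigma f:=\sum_{u\le k}\big\{b_u(\sigma)f(x_u(\sigma))+c_u(\sigma)f'(x_u(\sigma))\big\}$$
equals $f'(x_1(0))$ whenever $\deg f\le2k-1$. At $\sigma=0$ we have $b_u=0$ and $c_u=\mathbf 1\{u=1\}$. Taking $f=1$ and $f=H_\sigma$ gives
$$\sum_ub_u(\sigma)=0,\qquad \sum_uc_u(\sigma)=H_\sigma'(x_1(0))=1-H_0''(x_1)\dot x_1\sigma+O(\sigma^2).\tag{11}$$

For $0\le\sigma\le\epsilon$, define a model $P_\sigma$ with weights $\pi_u(\sigma)$, parameters $t_u=1/2+\epsilon x_u(\sigma)$, and linear outcomes
$$g_u=\frac12+\frac{\zeta}{\pi_u(\sigma)}\Big(\frac{b_u(\sigma)}{\epsilon}+c_u(\sigma)L_{1,t_u}\Big)\qquad(u\le k).$$
Since $b_u(\sigma)=O(\sigma)$, a small fixed $\zeta>0$ keeps $g_u$ in $[1/4,3/4]$. We have
$$P_\sigma(A=a,Y=1)=\tfrac12P_\sigma(A=a)+\zeta\epsilon^{-1}\Lambda_\sigma f_a .$$
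The fixed moments imply $P_\sigma(A=a)-P_0(A=a)=O(\sigma\epsilon^{2k-1})$. The definition of $\Lambda_\sigma$ implies $(\Lambda_\sigma-\Lambda_0)f_a=O(\sigma\epsilon^{2k})$. Thus every cell probability changes by $O(\sigma\epsilon^{2k-1})$.

On the other hand, (11) gives
$$\tau_\sigma(\mathbf 1)=\frac12+\zeta p\sum_{u\le k}\frac{c_u(\sigma)}{1/2+\epsilon x_u(\sigma)},\qquad \tau_\sigma(\mathbf 1)-\tau_0(\mathbf 1)=-2\zeta pH_0''(x_1)\dot x_1\sigma+O(\epsilon\sigma).$$
Taking $\sigma=c\min\{\epsilon,n^{-1/2}\epsilon^{1-2k}\}$ proves (10).

**Step 4: Imposing the rank conditions.** Let $k=K$ and $s=0$, and choose disjoint cubes $B_1,\dots,B_K$ in $(0,1)^d$. In class $u$, replace each treatment independently, with probability $\iota$, by a uniform draw from $B_u$. Keep the same $g_u$. Their values remain in $[1/4,3/4]$ because they are affine in each coordinate.

For small $\iota$, the model remains in $\mathcal M$ and its ATE is unchanged. Only class $u$ puts mass on $B_u$, so the conditional laws are linearly independent. The monomials of the outcome model are linearly independent on $B_u^p$, so the Gram condition holds as well. The law of the sample moves by at most $np\iota$ in total variation. Since $\iota$ can be arbitrarily small, the two-point bound persists. ∎

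### Proof of Proposition 6.2

(a) Fit over the models in $\mathcal M$ that have the given law of $A$. Then $\delta_0=0$, and optimizing (5) bounds the error by $C\delta_1^{1/N_K}$. The risk bound follows as in Theorem 5.4. Step 2 of the preceding proof gives the matching lower bound, since its two models share the law of $A$.

(b) Consider two models with common slopes $\beta$ and $\beta'$, respectively. Let $X=\|\tau_P-\tau_{P'}\|_\infty$, so that $\|\beta-\beta'\|\le CX$. Repeat the proof of Theorem 5.3, with $k=K$ and $s=0$, for the bounded outcome $Y-\beta'^\top A$ in both models. This leaves $X$ unchanged. The new $\delta_1$ is at most $C\delta$, because $T$ contains $\mathbb E[A\otimes\Phi]$. Every class now has outcome slope $\beta-\beta'$ or zero.

Each product in (7) contains a factor with value zero at $z$, and so does $G_z$. For these products the term $J=\varnothing$ in (6) vanishes, and the bounds for the terms with $|J|=1$ gain a factor $CX$. Both sources of the $\delta_0$ term in (5), namely (4) and the clusters that are not mixed, therefore gain this factor. We obtain
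$$X\le C_*\big(\epsilon+\delta\epsilon^{2-2K}+X\delta\epsilon^{1-2K}\big)$$
for a constant $C_*$.

Choose $\epsilon=(2C_*\delta)^{1/(2K-1)}$, so that the last term equals $X/2$. This gives $X\le C\delta^{1/(2K-1)}$. If this $\epsilon$ exceeds $\eta$, boundedness gives the same conclusion, and if $\delta=0$, let $\epsilon\to0$. Fitting over models with common slopes now gives the upper bound.

For the lower bound, use Step 2 of the preceding proof with $r=1$ and $k=K$. Here $\gamma_{u,1}=\Omega'(x_u)^{-2}>0$. In both models, replace the equal weights by
$$\pi_u\propto\frac{\gamma_{u,1}}{t_u(1-t_u)}.$$
These weights are bounded below, so the estimates of that step are unchanged. The slope of $g_u'$ in each treatment is $\zeta\epsilon\gamma_{u,1}/\{\pi_ut_u(1-t_u)\}$, which does not depend on $u$. Thus both models have common slopes and the same law of $A$, and they yield the lower bound $cn^{-1/(4K-2)}$. ∎
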